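# CompletionPAM: Optimal Batch Sizes for K-Medoids with Arbitrary Dissimilarities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the $k$-medoids objective can be estimated from the dissimilarities between $n$ points and a batch of $m$ of them. Averaging over the batch, as OneBatchPAM does, gives an error of order $1/\sqrt m$. We prove that for every dissimilarity, metric or not, the best error of any adaptive randomized algorithm is $\rho/\sqrt m$, up to logarithmic factors in the error and the batch size. Here $\rho$ is the error with which a batch can predict the dissimilarities that were not computed. It follows that a batch size sufficient for the $1$-medoid objective is nearly sufficient to evaluate the swaps of PAM for every $k$. We also give a polynomial-time algorithm that selects its own batch size without knowing the dissimilarity. It attains the optimal exponent for dynamic time warping, for powers of Minkowski distances and for metrics of bounded covering dimension.

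## 1 Introduction

In $k$-medoids clustering, one selects $k$ data points so that the average dissimilarity to the nearest selected point is small. The method accepts any dissimilarity, which makes it useful for sequences, images and other structured data. For such data, the $n^2$ dissimilarity evaluations required by PAM (Kaufman and Rousseeuw 1990) and FasterPAM (Schubert and Rousseeuw 2021) are often the main cost.

OneBatchPAM (de Mathelin et al. 2025) keeps all $n$ points as candidates but compares them only with a batch of $m$ points. For dissimilarities in $[0,1]$, it resolves objective differences of size $\Delta$ with $m=\tilde O(\Delta^{-2})$, whatever the value of $k$. Since a swap usually changes the objective very little, the dependence on $\Delta$ governs the cost. Its authors point to three possible improvements: reweighting the batch, using coreset constructions, and growing the batch from the dissimilarities already seen. Behind all three lies one question. For a given dissimilarity, how small can the batch be?

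In this paper, we answer this question by proving that estimating the objective is equivalent to completing the dissimilarity matrix. A completion with error $\rho$ gives an estimate with error $\rho/\sqrt m$ by a classical argument. Our main result is the converse: any accurate estimator can be turned into a completion algorithm. No structure is assumed, and the estimator may be adaptive, nonlinear and computationally unbounded.

The equivalence leads to an algorithm, CompletionPAM, which grows its batch until every column of the matrix is well predicted. Suppose that every weighting of the data has a coreset of size $s$ for the $1$-medoid objective, with accuracy of order $\Delta$. Then CompletionPAM runs the local search with a batch of size $\tilde O(k+s+1/\Delta)$, without constructing any coreset. Reweighting alone cannot give this guarantee, even for $k=2$.

## 2 Related Works

### 2.1 Sampling methods for k-medoids

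BanditPAM (Tiwari et al. 2020) and OneBatchPAM estimate each swap by a sample mean, so both pay $\Delta^{-2}$ evaluations to resolve a difference $\Delta$. From their analyses we borrow the union bound along the run of the exact algorithm.

### 2.2 Coresets

In finite metrics, $k$-median coresets with relative error $\epsilon$ have size about $k\epsilon^{-2}\log n$ (Feldman and Langberg 2011; Cohen-Addad et al. 2022). A weaker guarantee removes the factor $\log n$ but keeps $\epsilon^{-2}$ (Prabhu, Schwiegelshohn, and Shyam 2026). Smaller summaries are known under additional structure, through discrepancy (Karnin and Liberty 2019), kernel thinning (Dwivedi and Mackey 2021) and determinantal sampling (Chakraborty et al. 2026). These methods return weighted subsets, whose limits we show in Proposition 6.

### 2.3 Control variates and column sampling

Integrating an approximation exactly and sampling the remainder goes back to Bakhvalov (1959). The idea also underlies parametric integration (Heinrich 2001) and Hutch++ (Meyer et al. 2021). We know of no earlier converse for arbitrary families of matrices.

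For kernel $k$-means, column sampling uses a nearly optimal number of kernel evaluations (Musco and Musco 2017; Fernández, Woodruff, and Yasuda 2019). That result needs a positive semidefinite matrix, and its centers are cluster means. Our algorithm uses the sample-and-discard recursion of Chierichetti et al. (2017). Its comparison with coresets adapts the volume argument of Lovász, Spencer, and Vesztergombi (1986).

## 3 From OneBatchPAM to CompletionPAM

### 3.1 Notations

The data points are indexed by $[n]$, with $n\ge2$. The dissimilarity $d$ is a symmetric matrix with entries in $[0,1]$. The points carry known weights $w_x\ge0$ that sum to one. For a set $M$ of medoids and a function $f$ on $[n]$, let

$$d(x,M)=\min_{c\in M}d(x,c),\qquad \mathcal L(M)=\sum_x w_x\,d(x,M),\qquad \|f\|^2=\sum_x w_xf(x)^2 .$$

Weights can be simulated by repetitions. Indeed, take an unweighted dataset of size $N$ with at least $\lfloor (N-n)w_x\rfloor+1$ copies of each $x$. Its objectives differ from the weighted ones by at most $n/N$.

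An *algorithm with batch size $m$* reads at most $m$ columns $d(\cdot,b)$, chosen adaptively and possibly at random. Throughout, $\Delta\in[1/n,1]$, logarithms are natural, $C$ denotes a large absolute constant, and $\tilde O$ hides powers of $\log n$.

### 3.2 FasterPAM with a tolerance

FasterPAM scans the candidates cyclically. For the current set $M$, the gain of candidate $c$ is

$$G=\max\Big\{0,\ \max_{a\in M}\big[\mathcal L(M)-\mathcal L(M\setminus\{a\}\cup\{c\})\big]\Big\}.$$

We call *$\Delta$-FasterPAM* the variant that performs the best swap for $c$ when $G>\theta$, and stops after $n$ consecutive rejections. The threshold $\theta\in[\Delta/2,\Delta]$ is drawn afresh for each test, as specified in Appendix A. This variant performs $T\le2/\Delta$ swaps, and no swap improves its output by more than $\Delta$. The random threshold lets us reproduce its run without assuming a gap between objective values.

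### 3.3 The optimal batch size

Let $\mathcal D$ be any finite family of dissimilarity matrices, known to the algorithm. An example is the set of matrices produced by a given dissimilarity on $n$ objects stored with finite precision. No bound below depends on $|\mathcal D|$.

An *estimator* outputs a value $\hat{\mathcal L}(M)$ for every set $M$ of at most $k$ medoids. A *completion algorithm* outputs a function $\hat d(\cdot,M)$ for every such set. The optimal errors are

$$\varepsilon_k(m)^2=\inf\ \sup_{d,w,M}\ \mathbb E\big(\hat{\mathcal L}(M)-\mathcal L(M)\big)^2,\qquad
\rho_k(m)^2=\inf\ \sup_{d,w,M}\ \mathbb E\big\|\hat d(\cdot,M)-d(\cdot,M)\big\|^2 ,$$

where $d\in\mathcal D$ and the infima range over measurable algorithms with batch size $m$.

**Theorem 1.** *For every $\mathcal D$ and all $k,m\ge1$,*

$$\varepsilon_k(2m)\le\frac{\rho_k(m)}{\sqrt m}
\qquad\text{and}\qquad
\rho_k\big(\lceil Cm\log^2n\rceil\big)\le C\sqrt{m\log n}\;\varepsilon_k(m)+n^{-2}.$$

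The second inequality is the substantial one. Its proof (Appendix B) runs the estimator with random weights on a random subset. If the matrix were still uncertain in many directions, a random weighted sum of its rows would be predictable only with exponentially small probability. This probability survives a union bound over all batches that the estimator could have chosen.

A completion of single columns can be reused for any set of medoids. This reduces every $k$ to $k=1$.

**Theorem 2.** *Suppose that $\varepsilon_1(m)\le\Delta$. For every $k$, an algorithm builds a batch of size $O(m\log^4n)$ with the following properties, for each $d\in\mathcal D$ and with probability $1-O(1/n)$.*

*(a) It estimates $\mathcal L(M)$ within $k\Delta$ for all sets of $k$ medoids simultaneously. A minimizer of the estimate is therefore within $2k\Delta$ of the optimum.*

*(b) From any given initial set, it performs exactly the $T$ swaps of $\Delta$-FasterPAM, adding at most $k+4T+O(\log n)$ points to the batch.*

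The proof is in Appendix C.

### 3.4 CompletionPAM

Theorems 1 and 2 use knowledge of $\mathcal D$ and unlimited computation. CompletionPAM needs neither. It samples candidates whose columns are not yet well predicted, and regresses the remaining columns on theirs. It then discards the columns that pass a validation test, and repeats (Appendix A).

Its cost depends on one property of the actual dataset. Let $\omega(t)$ be the least number such that, among any $t$ columns of $d$, one lies within distance $\omega(t)$ of the span of the others, in the norm $\|\cdot\|$. Set $\omega(t)=0$ for $t>n$. The function $\omega$ is nonincreasing and at most $1$. Define

$$t_*=\min\big\{t\in\mathbb N:\ t\ge1/\Delta,\ \ \omega(t)\le\Delta\sqrt t\,\big\}.$$

**Theorem 3.** *For every matrix $d$, with probability $1-O(1/n)$, CompletionPAM builds a batch of size $O(t_*\log^3n)$ with properties (a) and (b). Building the batch and running the swaps take $n\cdot\mathrm{poly}(k,t_*,\log n)$ arithmetic operations. The algorithm is not given $t_*$.*

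Since $t_*\le\lceil\Delta^{-2}\rceil$, this is never worse than the OneBatchPAM bound by more than logarithmic factors. It also inherits any coreset bound that holds for the underlying space, constructive or not.

**Corollary 4.** *Suppose that for every probability vector on the data, some probability vector supported on $s$ data points gives the same $1$-medoid objectives within $\Delta/11$. Then $t_*\le\lceil\max\{1/\Delta,\,7s\log n\}\rceil$.*

Say that a metric has *covering dimension* $p\in\mathbb N$ if, for each $r\in(0,1]$, the data split into at most $(2/r)^p$ parts of diameter at most $r$.

**Corollary 5.** *For each class in Table 1, $t_*$ is at most a constant times the listed size. Conversely, every estimator of the $1$-medoid objective with root-mean-square error $\Delta$ on that class needs the listed size, up to a factor $O(\log^3(2/\Delta))$. Constants may depend on $q$ or $p$.*

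| Dissimilarity, with values in $[0,1]$ | Bound on $\omega(t)$ | Batch size |
|---|---|---|
| Arbitrary, or dynamic time warping | $1$ | $\Delta^{-2}$ |
| $\Vert x-y\Vert_q^q$ on the ball $\Vert x\Vert_q\le1/2$, with $q>2$ | $O(t^{-1/q})$ | $\Delta^{-2q/(q+2)}$ |
| Metric of covering dimension $p\ge2$ | $O(t^{-1/p})$ | $\Delta^{-2p/(p+2)}$ |
| $\ell_1$ or $\ell_2$ distance | $O(t^{-1/2})$ | $\Delta^{-1}$ |

*Table 1: Optimal batch sizes, up to logarithmic factors. Sequence lengths and vector dimensions are unrestricted. The OneBatchPAM bound is $\Delta^{-2}$ in every row.*

**Would better weights be enough?** No. The next statement covers nearest-neighbor weighting and coresets with normalized weights, even when they are chosen with full knowledge of $d$. It adapts a Fourier argument of Li, Wang, and Woodruff (2020).

**Proposition 6.** *Let the data be $\{\pm1\}^p$, with $p$ even, uniform weights and the normalized Hamming distance. Every probability vector supported on $m\le n/4$ points misestimates the objective of some pair of medoids by at least $1/(\sqrt m\,\log_2^3n)$.*

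On this dataset, Theorem 3 estimates all pairs within $\tilde O(1/m)$. Theorem 3 is proved in Appendix C, and the last three statements in Appendix D.

## 4 Discussion and Limitations

**Meaning of optimality.** The lower bounds concern estimating objectives from full columns, which is the task OneBatchPAM performs. They do not exclude a cheaper method that finds good medoids without estimating all candidates, or one that reads isolated entries. Theorem 1 holds for every family, whereas the polynomial-time algorithm is shown to be optimal only for the classes of Table 1.

**Additive error.** As in the OneBatchPAM analysis, errors are measured against the largest dissimilarity. Relative-error coresets can be preferable when the optimal objective is far smaller than this scale.

**Global optimization and practical cost.** Minimizing the estimate in (a) may require exhaustive search, and the factor $k$ there is not claimed to be optimal. We have not optimized constants or logarithms, and we report no experiments.

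## 5 Conclusion and Perspectives

For any dissimilarity, a batch improves on the sampling error $1/\sqrt m$ by the accuracy with which it predicts the missing dissimilarities, up to logarithmic factors. CompletionPAM obtains this gain whenever linear prediction is effective. Two open problems are to extend the characterization to relative error and to algorithms that read isolated entries.

## Appendix A. Algorithm

We use two standard facts.

**Fact A (median of means; Nemirovski and Yudin 1983).** Let $\mathbb EY^2\le\sigma^2$. For every integer $g\ge1$, $s$ independent copies of $Y$ give an estimate of $\mathbb EY$ within $3\sigma\sqrt{g/s}$, except with probability $e^{-g/8}$. The estimate is the median of $g$ group means if $g\le s$, and $0$ otherwise.

**Fact B (leverage-score regression; see Woodruff 2014, Chen and Price 2019).** Let $V$ be a space of functions on $[n]$ of dimension at most $r$. Draw $O(r\log 2r)$ indices according to the leverage scores of $V$ in $L^2(w)$. For each fixed $f$, the importance-weighted least-squares fit $\hat f\in V$ on these indices satisfies $\|\hat f-f\|\le2\operatorname{dist}(f,V)$ with probability at least $0.9$.

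**Algorithm 1: Completion.** Start with $t=\lceil1/\Delta\rceil$.

1. If $t\ge n$, read the whole matrix and stop. Otherwise set $U=[n]$ and $\rho=\Delta\sqrt t$.
2. Repeat $\lceil3\log n\rceil$ times, or until $U$ is empty:
   - Read the columns of $10t-1$ independent uniform elements of $U$. Let $V$ be their span.
   - Read the columns of the indices given by Fact B. Using the symmetry of $d$, fit each $d(\cdot,c)$ with $c\in U$. Clip the fit to $[0,1]$ and call it $f_c$.
   - Read the columns of $\lceil4t\log n\rceil$ fresh points drawn from $w$. If the mean squared error of $f_c$ on these points is at most $8\rho^2$, set $\hat d(\cdot,c)=f_c$ and remove $c$ from $U$.
3. If $U$ is empty, return $\hat d$. Otherwise double $t$ and return to step 1.

Let $h=\lceil\log_2(3n^2)\rceil$ and $\eta=\Delta/(4h)$. The thresholds of $\Delta$-FasterPAM are independent copies of

$$\theta=\Delta-2\eta\min(\xi,h),$$

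where $\xi$ is integer-valued and $\mathbb P(\xi\ge j)=2^{-j}$ for $j\ge0$.

**Algorithm 2: Swaps.** Read the columns of the initial medoids and draw the sample of Lemma 8 below. Scan the candidates $c$ cyclically, until $n$ consecutive candidates are rejected:

1. Draw $\theta$ and compute the estimated gain $\hat G$ as in Lemma 8.
2. If $\hat G\le\theta-\eta$, reject $c$.
3. Otherwise read the column of $c$ and compute $G$ exactly. Perform the best swap if $G>\theta$, and reject $c$ otherwise.

CompletionPAM is Algorithm 1 followed by Algorithm 2.

## Appendix B. Proof of Theorem 1

For the first inequality, run a completion algorithm and then draw $x_1,\dots,x_m$ independently from $w$. Given $\hat d$, the estimate

$$\sum_xw_x\hat d(x,M)+\frac1m\sum_{j=1}^m\big(d(x_j,M)-\hat d(x_j,M)\big)$$

is unbiased, with variance at most $\|d(\cdot,M)-\hat d(\cdot,M)\|^2/m$. Taking expectations proves the claim.

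The second inequality rests on a small-ball estimate.

**Lemma 7.** *Let $(z_x)_{x\in B}$ be a finite family in a Hilbert space with norm $|\cdot|$, and let $\rho>0$. Draw $x_1,\dots,x_t$ uniformly from $B$ and $u_1,\dots,u_t$ uniformly from $[0,1]$, all independently. Let $V_i=\operatorname{span}(z_{x_1},\dots,z_{x_i})$. The probability that both of the following hold is at most $2e^{-t/8}$:*

*(i) more than half of the $x\in B$ satisfy $\operatorname{dist}(z_x,V_t)>\rho$;*

*(ii) $\big|\sum_iu_iz_{x_i}\big|\le\rho\sqrt t/24$.*

*Proof.* Call step $i$ good if $\operatorname{dist}(z_{x_i},V_{i-1})>\rho$, or if at most half of the family is farther than $\rho$ from $V_{i-1}$. Given the past, each step is good with probability at least $1/2$. By Hoeffding's inequality, at least $r=\lceil t/4\rceil$ steps are good, except with probability $e^{-t/8}$.

Fix $x_1,\dots,x_t$ such that (i) holds and at least $r$ steps are good. Under (i), the second alternative never occurs. The vectors of $r$ good steps therefore span a parallelepiped of $r$-dimensional volume at least $\rho^r$.

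Fix the coefficients $u_i$ of the other steps. The sum in (ii) is then uniform on a translate of this parallelepiped. A ball of radius $R$ meets an affine $r$-plane in volume at most $(R\sqrt{2\pi e/r})^r$. Here $R=\rho\sqrt t/24\le\rho\sqrt r/12$. Hence (ii) has conditional probability at most $(\sqrt{2\pi e}/12)^r\le e^{-r}\le e^{-t/8}$. ∎

**Reduction to a prior.** Take $\varepsilon>\varepsilon_k(m)$ and an estimator $\mathcal A$ with batch size $m$ and error at most $\varepsilon$. Set

$$t=\lceil40m\log n\rceil,\qquad\rho=48\,\varepsilon\sqrt t .$$

Fix the weights $w$ of the completion problem. There are finitely many pairs $(d,M)$, and randomized algorithms with a given batch size are closed under mixtures. By the minimax theorem, it suffices to treat a random pair $(d,M)$ with an arbitrary known prior. We will achieve expected squared error at most $\rho^2+n^{-4}$ with batch size $O(m\log^2n)$. The risk is uniformly continuous in $w$, so finitely many of the resulting algorithms serve all weights, at an arbitrarily small loss.

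The algorithm maintains a set $B$ of unfinished rows, initially $[n]$. It works in rounds while $B$ is nonempty.

**One round.** Let $H$ denote all earlier observations and random choices. Draw $x_1,\dots,x_t$ and $u_1,\dots,u_t$ as in Lemma 7. Run $\mathcal A$, with fresh randomness, on the weights $\sum_iu_i\delta_{x_i}/\sum_iu_i$. Let $I$ be the set of columns it reads. Let $H'$ consist of $H$, the new random choices and these columns.

For every $J\subseteq[n]$ with $|J|\le m$, let $\pi_J$ be the conditional law of $(d,M)$ given $H$ and the columns in $J$. Define

$$\mu_J(x,M')=\mathbb E_{\pi_J}\big[d(x,M)\mid M=M'\big],\qquad z^J_x(d',M')=d'(x,M')-\mu_J(x,M'),$$

with $\mu_J=0$ when the conditioning event is null. Regard $z_x^J$ as a vector of $L^2(\pi_J)$.

Given $H$, the new random choices are independent of $(d,M)$. Once these choices are fixed, the event $I=J$ is determined by the columns in $J$. The conditional law of $(d,M)$ given $H'$ is therefore $\pi_I$.

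The output of $\mathcal A$ for $M$ is a function of $(H',M)$. Among such functions, the conditional expectation has the least mean squared error. The guarantee of $\mathcal A$ holds for every matrix, weight vector and set of medoids, and $\sum_iu_i\le t$. Consequently,

$$\mathbb E\Big[\ \Big|\sum_iu_iz^I_{x_i}\Big|^2\ \Big|\ H\Big]\le t^2\varepsilon^2 .$$

By Markov's inequality, this norm is at most $2t\varepsilon=\rho\sqrt t/24$ with probability at least $3/4$.

Now condition on $H$ and $d$. Each family $(z_x^J)_{x\in B}$ is then fixed, while the $x_i$ and $u_i$ keep their distribution. There are at most $(n+1)^m\le n^{2m}$ sets $J$. By Lemma 7, the probability that (i) and (ii) hold together for some $J$ is at most $2n^{2m}e^{-t/8}\le1/4$.

Hence, given $H$, with probability at least $1/2$ the family $z^I$ satisfies (ii) but not (i). In that case, at least half of the $x\in B$ admit coefficients $\alpha_{x,i}$ with

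$$\Big|z^I_x-\sum_i\alpha_{x,i}z^I_{x_i}\Big|\le\rho. \tag{1}$$

The set of rows satisfying (1), and a choice of their coefficients, are determined by $H'$.

The algorithm now reads the columns $x_1,\dots,x_t$. By symmetry, this reveals $d(x_i,M')$ for every $M'$. It removes from $B$ each row satisfying (1), and outputs for that row

$$\hat d(x,M')=\mu_I(x,M')+\sum_i\alpha_{x,i}\big(d(x_i,M')-\mu_I(x_i,M')\big).$$

The error $d(x,M)-\hat d(x,M)$ is the function in (1) evaluated at $(d,M)$. Its conditional mean square given $H'$ is therefore at most $\rho^2$. Clipping the output to $[0,1]$ does not increase the error.

**Conclusion.** Each round multiplies $\mathbb E|B|$ by at most $3/4$. After $\lceil18\log n\rceil$ rounds, $\mathbb P(B\ne\emptyset)\le n^{-4}$. Output $0$ on any remaining row.

A row is finished in at most one round, and the event that it is finished in a given round is determined by that round's $H'$. Every row thus has expected squared error at most $\rho^2+n^{-4}$. Each round reads at most $m+t$ columns, for a total of $O(m\log^2n)$. Averaging with weights $w$ and letting $\varepsilon$ decrease to $\varepsilon_k(m)$ completes the proof. ∎

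## Appendix C. Proofs of Theorems 2 and 3

**Lemma 8.** *Let $\hat d\in[0,1]^{n\times n}$ satisfy $\|\hat d(\cdot,c)-d(\cdot,c)\|\le\rho$ for all $c$. Reading the columns of $s=\lceil C(1+\rho^2/\Delta^2)\log^3n\rceil$ fresh points drawn from $w$ gives (a) and (b) with probability $1-O(1/n)$.*

*Proof of (a).* Let $\hat d(x,M)=\min_{c\in M}\hat d(x,c)$. Its weighted sum over $x$ is known. The remainder is at most $\max_{c\in M}|d(x,c)-\hat d(x,c)|$ in absolute value, so its mean square is at most $k\rho^2$.

Apply Fact A to the remainder with $g=\lceil8(k+1)\log n\rceil$. The error is at most $3\rho\sqrt{kg/s}\le k\Delta$. A union bound over at most $n^k$ sets concludes.

*Proof of (b).* Consider the exact run of $\Delta$-FasterPAM. It is independent of the sample and makes at most $n(T+1)\le3n^2$ tests.

For the swap of $a\in M$ with $c$, use the prediction $\min\{d(x,M\setminus\{a\}),\hat d(x,c)\}$, where $d(x,\emptyset)=\infty$. It is available because the columns of the current medoids have been read. The remainder has mean square at most $\rho^2$.

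Fact A with $g=\lceil64\log n\rceil$ estimates the mean of the remainder within $\eta/2$. The mean of the prediction is estimated within $\eta/2$ from $O(\eta^{-2}\log n)$ indices drawn from $w$, by Hoeffding's inequality. This second step reads no new column. Each estimate fails with probability at most $n^{-8}$.

With probability $1-O(1/n)$, all of the at most $3n^3$ swap objectives along the exact run are thus estimated within $\eta$. Substituting them in the definition of $G$ gives $\hat G$, with $|\hat G-G|\le\eta$. By induction, Algorithm 2 follows the exact run. It reads a candidate's column only when $G>\theta-2\eta$.

It remains to count these columns. For one test of the exact run, let $Y=\mathbf 1\{G>\theta-2\eta\}$ and $Z=\mathbf 1\{G>\theta\}$. Given the past, there is an integer $j$ such that $Z=1$ exactly when $\min(\xi,h)\ge j$. Moreover, $Y-Z=1$ exactly when $\min(\xi,h)=j-1$. The law of $\xi$ gives, conditionally on the past,

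$$\mathbb P(Y-Z=1)\le\mathbb P(Z=1)+2^{-h}.$$

Since $e^{1/2}-1<1-e^{-3/2}$, the conditional expectation of $e^{Y/2-2Z}$ is at most $1+2^{-h}$. There are at most $2^h$ tests, so

$$\mathbb E\exp\Big(\tfrac12\sum Y-2T\Big)\le e.$$

By Markov's inequality, $\sum Y\le4T+2+2\log n$ except with probability $1/n$. ∎

**Proof of Theorem 2.** Theorem 1 with $k=1$ gives a completion algorithm with batch size $O(m\log^2n)$ and error $\rho_0=O(\Delta\sqrt{m\log n})$. Run it $\lceil16\log n\rceil$ times independently.

For a fixed column, each run is within $2\rho_0$ of the truth with probability at least $3/4$. Except with probability $1/n$, a strict majority of the runs are this accurate for every column. For each column, select an output within $4\rho_0$ of a strict majority of the outputs. Two strict majorities intersect, so the selected output is within $6\rho_0$ of the truth. Lemma 8 then applies with $s=O(m\log^4n)$. ∎

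**Proof of Theorem 3.** In Algorithm 1, $\rho^2=\Delta^2t\ge1/t$ and squared errors lie in $[0,1]$. By Chernoff bounds, a fit with error above $4\rho$ passes validation with probability at most $n^{-8}$. A fit with error at most $2\rho$ passes with probability at least $0.9$. There are $O(n\log^2n)$ validations. With probability $1-O(1/n)$, every accepted column therefore has error at most $4\rho$.

Suppose that $t_*\le t<n$, so that $\omega(t)\le\rho$. In any list of $10t$ columns, fewer than $t$ are farther than $\omega(t)$ from the span of the rest. Otherwise, $t$ such columns would contradict the definition of $\omega(t)$.

By exchangeability, a uniform element of $U$ is within $\rho$ of $V$ with probability at least $0.9$. Fact B and the validation bound then show that it is removed with probability at least $0.9^3>0.7$. After $\lceil3\log n\rceil$ repetitions,

$$\mathbb E|U|\le n\cdot0.3^{3\log n}\le n^{-2}.$$

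The algorithm thus stops with $t<2t_*$, except with probability $n^{-2}$. Summing over the doublings, it reads $O(t_*\log^2n)$ columns. Its completion has error $O(\Delta\sqrt{t_*})$, so Lemma 8 applies with $s=O(t_*\log^3n)$.

Each fit is stored through its $O(t_*)$ coefficients. The regressions and validations take $n\cdot\mathrm{poly}(t_*,\log n)$ operations. Algorithm 2 makes $O(nt_*)$ tests, each of cost $\mathrm{poly}(k,t_*,\log n)$. It also computes $O(t_*+\log n)$ exact gains, each of cost $O(nk)$. ∎

## Appendix D. Coresets and Explicit Rates

Let $D_t$ be the largest absolute determinant of a $t\times t$ submatrix of $d$, for $t\le n$. Choose $t$ columns that attain $\omega(t)$. Their Gram determinant in $L^2(w)$ is at least $\omega(t)^{2t}$. By the Cauchy–Binet formula, it is at most $D_t^2\sum_{|I|=t}\prod_{x\in I}w_x\le D_t^2/t!$. Hence

$$\omega(t)^{2t}\le D_t^2/t!. \tag{2}$$

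In particular, suppose that every $t\times t$ submatrix has nuclear norm at most $\Gamma t$. The AM–GM inequality for singular values gives $D_t\le\Gamma^t$, and so

$$\omega(t)\le\Gamma\sqrt{e/t}. \tag{3}$$

### D.1 Proof of Corollary 4

Let $\delta=\Delta/11$ and $7s\log n\le t\le n$. Let $A$ be a $t\times t$ submatrix. The image of $\{u\ge0:\sum_iu_i\le1\}$ under $A^\top$ has volume $|\det A|/t!$.

Restrict the rows of $d$ to the columns of $A$. By hypothesis, each point of the image is within $\delta$, in sup norm, of a combination of $s$ rows with coefficients in $[0,1]$. Rounding the coefficients down to multiples of $\delta/s$ adds at most $\delta$ to the error. There are at most $(n(1+s/\delta))^s\le n^{7s}$ rounded combinations. Therefore

$$|\det A|/t!\le n^{7s}(4\delta)^t\le(4e\delta)^t\le\Delta^t .$$

By (2), $\omega(t)\le\Delta\,(t!)^{1/(2t)}\le\Delta\sqrt t$. For $t>n$ this inequality is trivial. ∎

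### D.2 Proof of Corollary 5

**Upper bounds.** It suffices to prove the bounds on $\omega$ in Table 1. The first is immediate.

For covering dimension $p$, any $t\ge3^p$ points include two at distance at most $3t^{-1/p}$. By the triangle inequality, their columns differ by at most this amount in every entry. Thus $\omega(t)\le3t^{-1/p}$.

The $\ell_1$ and $\ell_2$ distances have the form $|\phi(x)-\phi(y)|^2$ for a map $\phi$ into a Hilbert space (Schoenberg 1938). Translate so that $|\phi|\le1$ on the data. Expanding the square bounds the nuclear norm of any $t\times t$ submatrix by $t+t+2t$. So (3) holds with $\Gamma=4$.

For $q>2$, we use the scalar identity

$$|a-b|^q-|a|^q-|b|^q=-q(q-1)\int_0^a\!\!\int_0^b|u-v|^{q-2}\,dv\,du .$$

Fix $t$ row points, $t$ column points and one coordinate. Let $\sigma$ be the sum of the $q$-th powers of the absolute values of this coordinate over the $2t$ points. Let $N(u)$ count the points for which its absolute value is at least $u$. Then $N(u)\le\min(2t,\sigma u^{-q})$, and $N(u)=0$ for $u>\sigma^{1/q}$.

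The identity writes the $t\times t$ matrix of left-hand sides as an integral of outer products of signed indicator vectors. Its nuclear norm is at most a constant, depending on $q$, times

$$\int_0^\infty u^{q-2}\sqrt{N(u)}\,du\int_0^\infty\sqrt{N(v)}\,dv
=O\big(\sigma^{1-1/q}\big)\cdot O\big(t^{1/2-1/q}\sigma^{1/q}\big).$$

The values of $\sigma$ sum to at most $2t$ over all coordinates. The subtracted terms $\|x\|_q^q+\|y\|_q^q$ contribute nuclear norm at most $2t$. So (3) holds with $\Gamma=O(t^{1/2-1/q})$.

**Lower bounds.** For each class and each $S\in\{\pm1\}^{t\times t}$, we construct $n=2t$ points $x_1,\dots,x_t,y_1,\dots,y_t$. The entry $d(x_i,y_j)$ takes one of two values, at least $\gamma$ apart, according to $S_{ij}$. Every entry takes at most $t+1$ values as $S$ varies.

- *Dynamic time warping*, with summed absolute differences. Start from the sequence $(2,4,\dots,2t)$. Obtain $x_i$ by adding $1/2$ to its $i$-th term. Obtain $y_j$ by writing its $i$-th term twice whenever $S_{ij}=1$. Each copy of $2i$ in $y_j$ costs $1/2$ against $x_i$, so $\gamma=1/2$. Also $d(y_j,y_{j'})=0$, and $d(x_i,x_{i'})\le1$ does not depend on $S$.
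- *Minkowski powers.* Take $x_i=e_i/2$ and $y_j=t^{-1/q}S_{\cdot j}/2$. One can take $\gamma=2^{-q}t^{-1/q}$, and $d(y_j,y_{j'})$ is a multiple of $1/t$.
- *$\ell_2$ and $\ell_1$.* The same points with $q=2$ give $\gamma=\Omega(t^{-1/2})$ for the Euclidean distance. Finite Euclidean sets embed isometrically in $\ell_1$.
- *Covering dimension $p$.* Take $n$ points of a grid of spacing $\gamma=\Theta(n^{-1/p})$ in $[0,1/3]^p$, with the sup distance. Add $2\gamma$ to $d(x_i,y_j)$ when $S_{ij}=1$, and add $\gamma$ to every other distance between distinct points. The result is a sum of two metrics and is at most three times the sup distance. It therefore has covering dimension $p$.

Take uniform weights and a uniformly random $S$. Consider a completion algorithm with batch size at most $m_0=t/(32\log(t+1))$, and fix its random choices. It has at most $(t+1)^{nm_0}=e^{t^2/16}$ possible outputs.

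Round each output to a sign matrix by choosing the nearer of the two values. A fixed sign matrix agrees with $S$ on more than three quarters of the entries with probability at most $e^{-t^2/8}$. For $t\ge4$, with probability at least $1/2$, at least $t^2/4$ entries therefore have error at least $\gamma/2$. Averaging over the columns $y_j$ gives $\rho_1(\lfloor m_0\rfloor)\ge\gamma/8$.

Theorem 1 now gives $\varepsilon_1(m)=\Omega(\gamma/\sqrt n)$ whenever $m\le n/(C\log^3n)$. In the four rows of the table, $\gamma=\Omega(n^{-a})$ with $a=0,\ 1/q,\ 1/p,\ 1/2$. Taking $n$ to be a small constant times $\Delta^{-2/(1+2a)}$ proves the claim. After adjusting this constant, the repetitions of Section 3.1 extend it to unweighted datasets of every size $N\ge n/\Delta$. ∎

### D.3 Proof of Proposition 6

We have $d(x,\{u,-u\})=1/2-|\langle x,u\rangle|/(2p)$. Let $g(x)=|\sum_ix_i|$ and $p=2N+2$.

The coefficient of $x_1x_2$ in $g$, viewed as a function of the other $2N$ variables, is the indicator that they sum to zero. Expanding $(1-z)^N(1+z)^N$ gives the Fourier coefficients of this indicator. For $|S|=2j+2$,

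$$|\hat g(S)|=4^{-N}\binom{2N}{N}\binom Nj\Big/\binom{2N}{2j}\ \ge\ \frac{2^{-N}}{(2N+1)(N+1)}\ \ge\ \frac4{p^2\sqrt n}.$$

Here we used $\binom{2N}{2j}\le(N+1)\binom Nj^2$, which follows from Vandermonde's identity and log-concavity.

Symmetrize the given probability vector under $x\mapsto-x$. This does not change its estimates for the pairs $\{u,-u\}$. Subtract the uniform vector and call the result $\mu$. Then $\sum_x\mu_x^2\ge1/(2m)-1/n\ge1/(4m)$, and the Fourier transform of $\mu$ is supported on nonempty sets of even size. By Parseval's identity,

$$\mathbb E_u\Big(\sum_x\mu_x|\langle x,u\rangle|\Big)^2\ \ge\ \frac{16}{p^4n}\cdot n\sum_x\mu_x^2\ \ge\ \frac4{p^4m}.$$

Some pair $\{u,-u\}$ therefore has error at least $1/(p^3\sqrt m)$, and $p=\log_2n$. ∎

## References

- Bakhvalov. 1959. On the approximate calculation of multiple integrals. *Vestnik MGU*.
- Chakraborty, Mukherjee, Revankar, and Tran. 2026. Beyond worst-case coreset bounds for $k$-clustering via determinantal sampling. arXiv:2609.06394.
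- Chen and Price. 2019. Active regression via linear-sample sparsification. *COLT*.
- Chierichetti, Gollapudi, Kumar, Lattanzi, Panigrahy, and Woodruff. 2017. Algorithms for $\ell_p$ low-rank approximation. *ICML*.
- Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn. 2022. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*.
- de Mathelin, Cecchi, Deheeger, Mougeot, and Vayatis. 2025. OneBatchPAM: A fast and frugal $k$-medoids algorithm. arXiv:2501.19285.
- Dwivedi and Mackey. 2021. Kernel thinning. *COLT*.
- Feldman and Langberg. 2011. A unified framework for approximating and clustering data. *STOC*.
- Fernández, Woodruff, and Yasuda. 2019. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.
- Heinrich. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Karnin and Liberty. 2019. Discrepancy, coresets, and sketches in machine learning. *COLT*.
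- Kaufman and Rousseeuw. 1990. *Finding Groups in Data*. Wiley.
- Li, Wang, and Woodruff. 2020. Tight bounds for the subspace sketch problem with applications. *SODA*.
- Meyer, Musco, Musco, and Woodruff. 2021. Hutch++: Optimal stochastic trace estimation. *SOSA*.
- Musco and Musco. 2017. Recursive sampling for the Nyström method. *NeurIPS*.
- Nemirovski and Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Prabhu, Schwiegelshohn, and Shyam. 2026. Approximation preserving coresets. arXiv:2606.17316.
- Schoenberg. 1938. Metric spaces and positive definite functions. *Transactions of the AMS*.
- Schubert and Rousseeuw. 2021. Fast and eager $k$-medoids clustering. *Information Systems*.
- Tiwari, Zhang, Mayclin, Thrun, Piech, and Shomorony. 2020. BanditPAM: Almost linear time $k$-medoids clustering via multi-armed bandits. *NeurIPS*.
- Woodruff. 2014. Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*.

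*Further credits.* Charging borderline tests to accepted ones (Lemma 8) is an idea from differential privacy (Hardt and Rothblum, *FOCS* 2010; Cohen and Lyu, *NeurIPS* 2023). The majority selection in the proof of Theorem 2 is due to Nemirovski and Yudin. Run-length encodings appear in the lower bounds for dynamic time warping of Braverman, Charikar, Kuszmaul, Woodruff, and Yang (*SoCG* 2019).
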